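# On the Strength of Low-Treewidth Cutting Planes and Dual Decompositions for Total Variation Trust-Region Subproblems in Two Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manns and Severitt proposed cutting planes, a branching rule, and a row–column dual decomposition for the trust-region subproblems of integer optimal control with total variation regularization on a grid. We bound what refinements of these tools can achieve. Let $\alpha$ be the regularization weight and $\Delta$ the capacity. The support of a cut is the set of grid edges whose jump variables it contains.

For every $\tau\ge1$ and every multiple $N$ of $100(\tau+1)$, we construct a binary instance of size at most $N\times2N$ that retains a gap of $\Omega(\alpha N/\tau)$ after adding all cuts whose support has treewidth at most $\tau$ or lies in a connected region of constant control. With these cuts, branching on single cells needs $2^{\Omega(N/\tau)}$ nodes. After shifting the linear term to have minimum zero, the relative gap is $\Omega(1/\tau)$. Conversely, for $\tau\ge32$, a decomposition into $O(N)$ weighted subproblems of treewidth at most $\tau$ achieves relative gap $O(\log N/\tau)$ on every instance of this size.

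We also show that the linear programming gap is at most $4\alpha(\sqrt\Delta+1)$, with sharp leading constant. The row–column decomposition removes at most $4\alpha$ of it. A split into two graphs of treewidth at most $\tau\le\sqrt\Delta$ removes at most $O(\alpha\tau\log(2+\Delta/\tau^2))$. Both bounds are tight.

## 1 Introduction

Let $(V,E)$ be the grid graph with $N$ columns and $M$ rows. We study the integer programs

$$
z_{\rm IP}:=\min_d\ c^Td+\alpha\sum_{e\in E}j_e(d)\quad\text{s.t.}\quad x+d\in\Xi^V,\quad\|d\|_1\le\Delta, \tag{TR-IP}
$$

where $j_{uv}(d):=|x_u+d_u-x_v-d_v|$ is the jump across the edge $uv$. The data are a finite set $\Xi$ of consecutive integers, a current control $x\in\Xi^V$, costs $c\in\mathbb R^V$, a weight $\alpha>0$, and a capacity $\Delta\in\mathbb N$.

These programs determine the steps of a trust-region method for integer optimal control, see [9, 12]. In one dimension they reduce to shortest paths [18]. For two dimensions, Manns and Severitt [13] show that vertices of the linear relaxation have at most one fractional component, and they derive cutting planes from this structure. They also decompose the problem into a row and a column subproblem, each of which keeps the capacity constraint. This decomposition was not useful in their experiments. They hypothesize that another split of the edges may give better bounds at a higher cost [13, Appendix B], and they suggest ways to sharpen their cuts.

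Later work provides a specialized simplex method [20], augmentation heuristics [21], and further development of the branch-and-cut approach [2]. To our knowledge, the worst-case strength of the cuts and decompositions has not been determined.

Two general lines of work are close to this question. The limits of sparse cuts are studied in [3, 5, 6]. The cuts considered here, however, may contain every cell variable and a constant fraction of the jump variables. For pairwise graphical models, all decompositions into forests give the same bound, see [17]. We will see that this fails once every subproblem contains the capacity constraint.

**Contribution.** Our main result, Theorem 1, is a family of binary instances on which a gap of $\Omega(\alpha N/\tau)$ survives two classes of cuts simultaneously. The first consists of all cuts whose support has treewidth at most $\tau$. It captures dual decompositions into any number of such subproblems. The second consists of all cuts supported in a connected region on which $x$ is constant. It contains the inequalities in the theorems of [13, Section 5.1] and every valid change of their coefficients. If one branches on cells, certifying an accuracy of order $\alpha N/\tau$ with these cuts takes $2^{\Omega(N/\tau)}$ nodes.

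Theorem 2 shows that the resulting relative gap is optimal up to a factor $O(\log N)$. Theorems 3 and 4 give tight bounds for the linear relaxation and for splits into two sets. They confirm the hypothesis of [13] and also limit it. Two forests can gain $\Theta(\alpha\log\Delta)$ where rows and columns gain at most $4\alpha$, but a split needs treewidth $\Omega(\sqrt\Delta)$ to gain $\Omega(\alpha\sqrt\Delta)$.

**Structure of the remainder.** Section 2 defines the relaxations. Section 3 proves the lower bound, and Section 4 gives decompositions that nearly attain it. Section 5 treats decompositions into few subproblems, with one construction deferred to Appendix A. We conclude in Section 6.

**Notation.** Nodes of the grid are called cells, and an instance is binary if $\Xi=\{0,1\}$. We identify $H\subset E$ with the graph $(V,H)$ and write $H[F]$ for the subgraph induced by $F\subset V$. The indicator vector of $F$ is $1_F$. All constants hidden in $O$, $\Omega$, and $\Theta$ are absolute.

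## 2 Relaxations of the discretized subproblem

We call the feasible points of (TR-IP) *steps*. Let $P_\Delta$ be the polyhedron of all real $(d,\delta,\beta)$ with

$$
\min\Xi\le x+d\le\max\Xi,\qquad \delta\ge|d|,\qquad\beta\ge j(d),\qquad\sum_v\delta_v\le\Delta .
$$

The minimum of $c^Td+\alpha\sum_e\beta_e$ over $P_\Delta$ is $z_{\rm LP}$, and the minimum of $c^Td$ over $P_\Delta$ is $z_{\rm lin}$. The *relative gap* of a lower bound $z$ is $(z_{\rm IP}-z)/(z_{\rm IP}-z_{\rm lin})$.

### 2.1 Cuts, decompositions, and trees

**Definition 1.** A *cut* is an inequality $a^Td+\tilde a^T\delta+w^T\beta\ge a_0$ with $w\ge0$ that holds at $(d,|d|,j(d))$ for every step $d$. Its *support* is $\{e:w_e>0\}$. For a family $\mathcal H$ of edge sets, $z(\mathcal H)$ is the value of the linear relaxation after adding all cuts whose support is contained in a member of $\mathcal H$.

The coefficients $a$ and $\tilde a$ are unrestricted. We call an edge set *flat* if it lies within a connected set of cells on which $x$ is constant. The cut-ratio, complete-graph, and bounding-box inequalities in the theorems of [13, Section 5.1] have flat supports.

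A *dual decomposition*, see [7], consists of vectors $c^1,\dots,c^k$ with sum $c$ and weights $w^1,\dots,w^k\ge0$ with $\sum_iw^i_e\le\alpha$ for all $e$. Its bound is

$$
\sum_{i=1}^k\min\{(c^i)^Td+(w^i)^Tj(d): d\text{ is a step}\}.
$$

Each summand gives a cut whose support is the support $H_i$ of $w^i$. The bound is therefore at most $z(\{H_1,\dots,H_k\})$.

A *split* is the case of a partition $E=H_1\cup H_2$ with $w^i=\alpha1_{H_i}$. We write $z_{\rm DD}(H_1,H_2)$ for its bound under the best choice of $c^1$ and $c^2$. The split in [13] uses the row edges $E_r$ and the column edges $E_c$.

**Definition 2.** For a binary instance, a *branch-and-cut tree for $\mathcal H$* is a binary tree in which the two children of each inner node fix one further entry of $d$ to its two possible values. The bound of a node is defined like $z(\mathcal H)$, with both $P_\Delta$ and the set of steps restricted by the fixings of the node. The tree *certifies accuracy $\varepsilon$* if the bound of every leaf exceeds $z_{\rm IP}-\varepsilon$.

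This model allows any branching order and any number of locally valid cuts. It also grants knowledge of the optimal value for pruning, which is the most a primal heuristic can provide for that purpose.

### 2.2 Two auxiliary lemmas

**Lemma 1.** *Let $H\subset E$, and let $D$ be a random step with $\mathbb ED=d$, $\mathbb E|D|=\delta$, and $\mathbb Ej_e(D)\le\beta_e$ for all $e\in H$. Then $(d,\delta,\beta)$ satisfies every cut with support in $H$.*

*Proof.* Evaluate the cut at $(D,|D|,j(D))$, take expectations, and use $w\ge0$. ∎

The second lemma is a variant of [13, Lemma 1]. For a subset $S$ of a rectangle $Q$ of cells, a row or column of $Q$ is *mixed* if it meets both $S$ and $Q\setminus S$.

**Lemma 2.** *All rows of $Q$ are mixed, or all columns are mixed, or the total number of mixed rows and columns is at least $2\sqrt{\min\{|S|,|Q\setminus S|\}}$.*

*Proof.* Suppose there are an unmixed row and an unmixed column. Every row meets every column, so all unmixed rows and columns lie on the same side, say outside $S$. If there are $r$ mixed rows and $r'$ mixed columns, then $|S|\le rr'\le(r+r')^2/4$. ∎

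## 3 A lower bound for branch-and-cut

**Theorem 1.** *Let $\tau,g\ge1$ be integers and $N=100(\tau+1)g$. There is a binary instance with $M\le2N$, $\Delta\le N^2$, $\|c\|_\infty\le5\alpha$, and $z_{\rm IP}-z_{\rm lin}\le44\alpha N$ for which the following holds. If $\mathcal H$ consists of all edge sets that are flat or have treewidth at most $\tau$, then*

*(a) $z_{\rm IP}-z(\mathcal H)\ge\alpha g/20$;*

*(b) every branch-and-cut tree for $\mathcal H$ that certifies accuracy $\alpha g/40$ has more than $2^{g/360}$ leaves.*

The instance favors unions of whole bands of thickness $g$, and the capacity is not a multiple of the size of a band. This is a divisibility obstruction in the spirit of Jeroslow [8]. The additional ingredient is that the bands may be horizontal or vertical. A graph of small treewidth cannot hold many bands together in both directions. In one direction most bands can therefore be divided without creating a jump on that graph.

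### 3.1 The instance

By scaling we assume $\alpha=1$. We set

$$
q=10(\tau+1),\qquad m=10q,\qquad b=gN,\qquad\mu=\frac5{2N},\qquad\eta=\mu g,\qquad\Delta=(0.55m+0.6)b .
$$

Then $N=mg$, $\mu b=\eta N=5g/2$, $\eta\le1/80$, and $\Delta\le0.56N^2$. Since $100$ divides $m$, all cardinalities below are integers.

From bottom to top, the grid consists of a zone $A$ with $N$ rows, a wall, a zone $B$ with $qg$ rows, a second wall, and a zone $C$ with $g$ rows. Each wall is one row. We set $x=0$ on the zones and $x=1$ on the walls.

Each zone is divided into horizontal *bands* of $g$ rows. The square $A$ is also divided into vertical bands of $g$ columns. Every band has $b$ cells.

Let $S\subset A\cup B\cup C$. We read each row of a zone from left to right, and each column of a zone from bottom to top, as a string $s_1,\dots,s_L$ of values of $1_S$. For the columns of $B$ and $C$ we append $s_0=1$ and $s_{L+1}=0$. A change $s_i\ne s_{i+1}$ costs $1$ unless $g$ divides $i$. In that case a change from $1$ to $0$ costs $1-\eta$, and a change from $0$ to $1$ costs $1+\eta$.

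Let $f_Z(S)$ be the total cost of the strings of the zone $Z$. It equals the number of jumps inside $Z$ plus an affine function of $1_S$. Indeed, the corrections are $-\eta(s_i-s_{i+1})$ at interior multiples of $g$, and $(1-\eta)(1-s_1+s_L)$ for the appended entries. Let $\lambda_v$ be the coefficient of the cell $v$ in this affine function. Then $|\lambda_v|\le2$.

For a zone cell $v$ with $\omega_v\in\{0,1\}$ neighbors in a wall, we set $c_v=\lambda_v-\mu+\omega_v$. On the walls we set $c_v=-5$.

Resetting a wall entry of a step from $-1$ to $0$ frees capacity, lowers the linear term by $5$, and creates at most $4$ jumps. Optimal steps therefore have the form $1_S$ with $S\subset A\cup B\cup C$. The terms $\omega_v$ cancel the change in the jumps to the walls. Hence the objective at $1_S$ is $z_0+X(S)$, where $z_0$ is a constant and

$$
X(S):=\sum_{Z\in\{A,B,C\}}\bigl(f_Z(S)-(1-\eta)N\bigr)+\mu(\Delta-|S|).
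$$

### 3.2 The integer optimum

**Lemma 3.** *If $|S|\le\Delta$, then $X(S)\ge(1-\eta)g$.*

*Proof.* Let $Z$ be a zone in which no column string is constant. This always holds for $B$ and $C$. We claim that

$$
f_Z(S)-(1-\eta)N\ge\min\bigl\{(1-\eta)g,\ \mu\operatorname{dist}(|S\cap Z|,b\mathbb Z)\bigr\}. \tag{1}
$$

Call a column *regular* if its only change goes from $1$ to $0$ at a multiple of $g$. A regular column costs $1-\eta$, and any other column costs at least $1$. With $p$ irregular columns and $r$ mixed rows, the left side of (1) is at least $\eta p+(1-\eta)r$. This proves (1) if $r\ge g$ or $p=N$.

Otherwise a regular column exists. All regular columns coincide, because two different ones would produce $g$ mixed rows. Thus $S\cap Z$ differs from a union of horizontal bands only in cells that lie in an irregular column and a mixed row. There are at most $pg$ such cells, and $\eta p=\mu pg$. This proves (1). By symmetry, (1) also holds for $A$ if all its rows are mixed.

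If (1) holds for all three zones, the triangle inequality gives

$$
X(S)\ge\min\{(1-\eta)g,\ \mu\operatorname{dist}(\Delta,b\mathbb Z)\}=(1-\eta)g,
$$

because $\mu\cdot0.4b=g$.

In the remaining case $A$ has an unmixed row and an unmixed column. Let $y=\min\{|S\cap A|,0.44N^2\}$. Since $|A\setminus S|\ge0.44N^2$, Lemma 2 gives $f_A(S)\ge2(1-\eta)\sqrt y$. Moreover,

$$
\Delta-|B|-|C|=(0.45m-0.4)b\ge0.44N^2,
$$

so $\Delta-|S|\ge0.44N^2-y$. Therefore

$$
f_A(S)+\mu(\Delta-|S|)\ge2(1-\eta)\sqrt y+\mu(0.44N^2-y).
$$

The right side is concave in $y$ and is at least $1.1N$ at both ends of $[0,0.44N^2]$. Together with (1) for $B$ and $C$, this gives $X(S)\ge0.1N\ge g$. ∎

### 3.3 A point that satisfies all cuts

We number the bands of $A$ from the bottom and from the left. The bands with numbers $0.45m+i$ for $1\le i\le q$ are *active*. The active horizontal and vertical bands intersect in a central square of side $0.1N$.

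In the *basic experiment*, we choose one of the $2q$ active bands uniformly at random, say the band $W$ with number $0.45m+i$. We put into $S$ all earlier bands of $A$ in the same direction and the lowest $q-i$ bands of $B$. We then toss a fair coin. On heads we add $W$, and on tails we add $C$.

Every outcome has $|S|=\Delta-0.6b$ and $f_Z(S)=(1-\eta)N$ for all zones. Hence $X(S)=0.6\mu b$.

Let $\bar d$ be the mean of $1_S$, except that we raise its value on $C$ from $0.5$ to $0.725$. For an edge inside a zone, let $\bar\beta_e$ be its expected jump in the basic experiment. For all other edges let $\bar\beta_e=j_e(\bar d)$.

By convexity of the jumps, and because $\bar d$ is constant on $C$, the point $(\bar d,|\bar d|,\bar\beta)$ lies in $P_\Delta$. We have $\sum_{v\in C}\lambda_v=f_C(C)-f_C(\emptyset)=0$. The objective value of this point is therefore

$$
z_0+(0.6-0.225)\mu b=z_0+\tfrac{15}{16}g. \tag{2}
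$$

**Lemma 4.** *Let $H\subset E$. Suppose that $H[C]$ has no edges or that $H[A]$ has treewidth at most $\tau$. Then there is a random step $D$ with $\mathbb ED=\bar d$ and $\mathbb Ej_e(D)=\bar\beta_e$ for all $e\in H$, such that always $\|D\|_1\le\Delta-0.05b$.*

*Proof.* We modify the basic experiment and take $D=1_S$. If one endpoint of an edge has a deterministic binary value, the jump is an affine function of the value at the other endpoint. For edges that meet a wall it thus suffices to check the means.

Suppose that $H[C]$ has no edges. On heads we additionally put a uniformly random subset of $C$ of size $0.45b$ into $S$. The mean on $C$ becomes $0.725$, nothing changes in $A\cup B$, and $|S|\le\Delta-0.15b$.

Now suppose that $H[A]$ has treewidth at most $\tau$. Call an active horizontal band *linked* if it contains a path of $H$ from its first $0.45N$ columns to its last $0.45N$ columns. Define linked vertical bands in the same way. We claim that in one direction at most $\tau+1$ active bands are linked.

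Otherwise $H$ contains $\tau+2$ disjoint paths $P_i$ that cross the central square from left to right, and $\tau+2$ disjoint paths $P'_k$ that cross it from bottom to top. By planarity, each $P_i$ meets each $P'_k$. The subgraphs $P_i\cup P'_k$ are thus connected and intersect pairwise. In a graph of treewidth at most $\tau$, some set of at most $\tau+1$ nodes meets every member of such a family [19]. But any such set misses some $P_i$ and some $P'_k$. This contradiction proves the claim.

We can therefore select exactly $q-(\tau+1)=0.9q$ active bands that are not linked. For a selected band $W$, let $Y\subset W$ consist of the cells that can be reached in $H[W]$ from its first $0.45N$ columns, or rows if $W$ is vertical. Then $0.45b\le|Y|\le0.55b$, and no edge of $H$ joins $Y$ to $W\setminus Y$.

If the experiment picks a selected band, we change the last step. On heads we add $Y\cup C$, and on tails we add $(W\setminus Y)\cup C$. In both cases $|S|\le\Delta-0.05b$.

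Conditional on the choice of $W$, each cell of $W$ still has mean $1/2$, and all other cells of $A\cup B$ are deterministic and unchanged. No edge of $H[W]$ and no edge inside $C$ has a jump. The means on $A\cup B$ and the expected jumps on the edges of $H$ inside the zones are thus preserved. A selected band is picked with probability $0.45$, so the mean on $C$ is $0.45+0.55/2=0.725$. ∎

### 3.4 Proof of Theorem 1

A flat edge set lies in one zone or one wall. Hence Lemma 4 applies to every $H\in\mathcal H$. In a binary instance the sign of each entry of a step is determined by $x$, so $\mathbb E|D|=|\mathbb ED|$. By Lemma 1, the point $(\bar d,|\bar d|,\bar\beta)$ satisfies all cuts in question. Lemma 3 and (2) give

$$
z_{\rm IP}-z(\mathcal H)\ge\bigl(\tfrac{79}{80}-\tfrac{15}{16}\bigr)g=\tfrac g{20},
$$

which is (a).

For (b), consider a node with $\ell\le g/360$ fixed entries. We overwrite these entries by their prescribed values, both in $\bar d$ and in the random steps of Lemma 4. The steps remain feasible because $\ell\le0.05b$. On edges incident with a fixed cell, we replace $\bar\beta_e$ by the jump of the new $\bar d$. This is the new expected jump, since one endpoint is deterministic.

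The new point lies in $P_\Delta$, obeys the fixings, and does not depend on $H$. By Lemma 1, applied to the steps that obey the fixings, it satisfies all cuts available at the node. Its objective has grown by at most $5\ell+4\ell\le g/40$. The bound of the node is thus at most $z_{\rm IP}-g/40$. Every leaf therefore has depth greater than $g/360$, which proves (b).

It remains to bound $z_{\rm IP}-z_{\rm lin}$. The step $d=0$ shows $z_{\rm IP}\le4N$. There are at most $5N$ strings, and each contributes at most $2\eta m+2=7$ to $\sum_v|\lambda_v|$. Wall cells contribute nonnegatively to $c^Td$. Hence $z_{\rm lin}\ge-35N-2\mu N^2=-40N$. ∎

**Remark 1.** A remark in [13] extends the bounding-box cut to boxes on which $x$ is not constant. Such cuts need not have flat support. Lemma 4 shows that Theorem 1 still covers them whenever the box does not meet both $A$ and $C$.

## 4 Decompositions into many subproblems

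The instances of Theorem 1 have relative gap $\Omega(1/\tau)$. We now show that this is optimal up to a logarithmic factor. The construction adapts Arora's shifted dissection with portals [1]. Deleted edges are paid for through the congestion of detours, as in Räcke's approach to bisection [15].

**Theorem 2.** *Let $n=\max\{N,M\}\ge2$ and $\tau\ge32$. Every instance has a dual decomposition into at most $2n$ subproblems, with supports of treewidth at most $\tau$, whose bound $z$ satisfies*

$$
z_{\rm IP}-z\le O\Bigl(\frac{\log n}{\tau}\Bigr)(z_{\rm IP}-z_{\rm lin}).
$$

*Proof.* Let $L$ be the power of two with $n\le L<2n$, and let $t$ be the largest power of two with $32t\le\tau$. Fix a shift $a\in\{0,\dots,L-1\}$. An *$s$-line* runs between the columns, or the rows, $i$ and $i+1$, where $s$ divides $i+a$.

We start with the whole grid as one rectangle and perform the stages $s=L,L/2,\dots,t$. There are none if $t>L$. In stage $s$ we divide each rectangle along the vertical $s$-line that crosses it, if there is one. We then do the same with the horizontal $s$-lines. Before stage $s$, each rectangle has sides at most $2s$ and is crossed by at most one $s$-line in each direction.

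In each division, consider the edges between the two parts in their natural order. We keep every $(s/t)$-th edge, starting with the first, and we also keep the last. The others are deleted. Each deleted edge is assigned a detour that runs along one side of the line to the preceding kept edge, crosses there, and returns along the other side.

Let $H_a$ be the set of edges that are never deleted. An edge within an outermost row or column of a rectangle is never deleted later. In each later division it is either the first or last crossing edge, or it stays within an outermost row or column of a part. All detours therefore lie in $H_a$.

We next bound the treewidth of $H_a$. For a rectangle $Q$ of the recursion, let $X_Q$ be the set of its cells that are incident with an edge of $H_a$ leaving $Q$. If $Q$ is created in stage $s$, each of its sides has length at most $2s$ and lies on the grid boundary or along one division from a stage $s'\ge s$. Thus $|X_Q|\le4(2t+2)$.

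A rectangle that is divided into $Q'$ and $Q''$ receives the bag $X_{Q'}\cup X_{Q''}$. A final rectangle $Q$ has sides at most $t$. It receives a path of bags that sweeps through $Q$, each consisting of $X_Q$ and at most two consecutive columns. Arranged along the recursion, these bags form a tree decomposition of width at most $16t+16\le\tau$.

Let $\ell_a(e)$ be the number of detours through $e$. By the triangle inequality,

$$
\sum_{e\in E}j_e(d)\le\sum_{e\in H_a}(1+\ell_a(e))j_e(d). \tag{3}
$$

In stage $s$ an edge receives at most $2s/t$ detours. It receives none unless one of its endpoints is next to an $s$-line, which happens for at most a fraction $5/s$ of the shifts. The average of $\ell_a(e)$ over $a$ is therefore at most $\varepsilon:=10(1+\log_2L)/t$.

We set $c^a=c/L$, and we set $w^a_e=\alpha(1+\ell_a(e))/((1+\varepsilon)L)$ on $H_a$ and $w^a_e=0$ elsewhere. These data form a dual decomposition. By (3) and $c^Td\ge z_{\rm lin}$, every step satisfies

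$$
L\bigl((c^a)^Td+(w^a)^Tj(d)\bigr)\ge c^Td+\frac{\alpha}{1+\varepsilon}\sum_ej_e(d)\ge z_{\rm lin}+\frac{z_{\rm IP}-z_{\rm lin}}{1+\varepsilon}.
$$

Minimizing over $d$ and averaging over $a$ gives $z_{\rm IP}-z\le\varepsilon(z_{\rm IP}-z_{\rm lin})$. ∎

## 5 Decompositions into few subproblems

The decomposition in [13] has two subproblems, whereas Theorem 2 uses up to $2n$. In this section we show that few subproblems gain little. The tool is a rounding procedure that preserves the capacity consumption exactly.

### 5.1 Rounding the fractional component

The following description of an optimal solution is due to [13, Section 4]. We include a short proof of the form we need.

**Lemma 5.** *If $z_{\rm LP}<z_{\rm IP}$, then the linear relaxation has an optimal solution $(d^*,|d^*|,j(d^*))$ with $\|d^*\|_1=\Delta$ and $d^*=d^0+\varphi1_F$, where $d^0$ is integral, $F\subset V$, and $0<\varphi<1$.*

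*Proof.* Let $d$ be optimal for the relaxation, and let $d^\theta=\lfloor d+\theta1_V\rfloor$ with $\theta$ uniform in $[0,1)$. The mean of $d^\theta$ is $d$. No entry of $d^\theta$, and no difference of $x+d^\theta$ across an edge, has the sign opposite to its counterpart for $d$. The objective and the norm of $d$ are thus the means of those of $d^\theta$.

Now minimize the mean objective over all distributions on the finitely many vectors $d^\theta$ with mean norm at most $\Delta$. A basic optimal solution has either one atom, or two atoms and mean norm $\Delta$. One atom would imply $z_{\rm IP}\le z_{\rm LP}$. Two atoms differ by an indicator vector $1_F$, and the objective and the norm are affine on the segment between them. ∎

We put $\psi=\min\{\varphi,1-\varphi\}$. Since $|d^*_v|\ge\psi$ on $F$, we have

$$
\psi|F|\le\Delta. \tag{4}
$$

The *cutwidth* $\operatorname{cw}(G)$ of a graph is the minimum, over all orders of its nodes, of the largest number of edges that leave an initial segment. The next proof is a signed version of systematic sampling [11].

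**Lemma 6.** *In the situation of Lemma 5, let $H_1,\dots,H_k\subset E$, and let $R_i$ be any set of edges of $H_i[F]$. Then*

$$
z(\{H_1,\dots,H_k\})-z_{\rm LP}\le2\alpha\sum_{i=1}^k\bigl(\operatorname{cw}(H_i[F]-R_i)+\psi|R_i|\bigr).
$$

*Proof.* For $v\in F$ let $\sigma_v=1$ if $d^0_v\ge0$ and $\sigma_v=-1$ otherwise. For $U\subset F$ we have $\|d^0+1_U\|_1=\|d^0\|_1+\sigma(U)$, where $\sigma(U)=\sum_{v\in U}\sigma_v$. Moreover, $\varphi\sigma(F)=\Delta-\|d^0\|_1$ is an integer.

Fix $i$ and an order of $F$ that attains the cutwidth of $H_i[F]-R_i$. If $\sigma(F)=0$, let $U=F$ with probability $\varphi$ and $U=\emptyset$ otherwise.

If $s=|\sigma(F)|>0$, we break the order after the first positions at which the partial sums of $\operatorname{sign}(\sigma(F))\,\sigma$ reach $1,\dots,s-1$. This gives $s$ intervals, each with $\sigma$-sum $\operatorname{sign}\sigma(F)$. Let $U$ be the union of $\varphi s$ cyclically consecutive intervals with a uniformly random start.

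In both cases $\sigma(U)=\varphi\sigma(F)$, and each cell of $F$ lies in $U$ with probability $\varphi$. Hence $D^i=d^0+1_U$ is a step with $\mathbb ED^i=d^*$ and $\mathbb E|D^i|=|d^*|$.

Let $\varepsilon^i_e=\mathbb Ej_e(D^i)-j_e(d^*)$. If both endpoints of $e$ lie in $F$ and $j_e(d^0)=0$, then $\varepsilon^i_e$ is the probability that $U$ separates them. For all other edges the jump is affine in the rounded entries, and $\varepsilon^i_e=0$.

The set $U$ is a cyclic interval, so it separates the endpoints of at most $2\operatorname{cw}(H_i[F]-R_i)$ edges of $H_i[F]-R_i$. It separates the endpoints of any given edge with probability at most $2\psi$. The claim follows from Lemma 1, applied to $(d^*,|d^*|,\beta)$ with $\beta_e=j_e(d^*)+\sum_{i:e\in H_i}\varepsilon^i_e$. ∎

### 5.2 The linear relaxation and the row–column split

**Theorem 3.** *Every instance satisfies*

$$
z_{\rm IP}-z_{\rm LP}\le4\alpha(\sqrt\Delta+1)\qquad\text{and}\qquad z_{\rm DD}(E_r,E_c)-z_{\rm LP}\le4\alpha .
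$$

*For every $\Delta$ and $\varepsilon>0$, there is a binary instance on which the left sides are at least $4\alpha\sqrt\Delta-\varepsilon$ and $4\alpha-\varepsilon$, respectively.*

*Proof.* For the upper bounds we may assume $z_{\rm LP}<z_{\rm IP}$. The graphs $E_r$ and $E_c$ have cutwidth at most $1$, so Lemma 6 gives the second inequality.

For the first, note that $z(\{E\})=z_{\rm IP}$. Let $h=\lceil\sqrt\Delta\rceil$ and divide the grid into strips of $h$ rows. For one of the $h$ possible offsets, the set $R$ of edges of $E[F]$ between different strips has at most $|F|/h$ elements. Ordering each strip column by column shows $\operatorname{cw}(E[F]-R)\le h+1$. Lemma 6 and (4) bound the gap by $2\alpha(h+1+\Delta/h)\le4\alpha(\sqrt\Delta+1)$.

For sharpness, take an $(L+2)\times(L+2)$ grid with $L^2\ge\Delta$ and $x=0$. Set $c=-8\alpha$ on the inner $L\times L$ square and $c=8\alpha$ elsewhere. The constant $\Delta/L^2$ on the inner square gives $z_{\rm LP}\le-8\alpha\Delta+4\alpha\Delta/L$.

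In (TR-IP), and in both subproblems with costs $c/2$, every optimal step selects exactly $\Delta$ inner cells and no others. If these meet $r$ rows and $r'$ columns, then $rr'\ge\Delta$, and there are at least $2r$ row jumps and $2r'$ column jumps. Hence $z_{\rm IP}\ge-8\alpha\Delta+4\alpha\sqrt\Delta$ and $z_{\rm DD}(E_r,E_c)\ge-8\alpha\Delta+4\alpha$. It remains to choose $L$ large. ∎

For fixed $\tau$, the gap in Theorem 1 thus has the same order as the largest gap that the linear relaxation can have without any cuts.

### 5.3 Splits of bounded treewidth

**Theorem 4.** *Let $\tau\ge1$ be an integer.*

*(a) If $H_1,\dots,H_k$ have treewidth at most $\tau$, then every instance satisfies*

$$
z(\{H_1,\dots,H_k\})-z_{\rm LP}=O\bigl(\alpha k\tau\log(2+\Delta/\tau^2)\bigr).
$$

*(b) If $\tau\le\sqrt\Delta$, there are a binary instance with capacity at most $\Delta$ and a split into two graphs of treewidth at most $\tau$ with*

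$$
z_{\rm DD}(H_1,H_2)-z_{\rm LP}=\Omega\bigl(\alpha\tau\log(2+\Delta/\tau^2)\bigr).
$$

*Proof.* Part (b) is proved in Appendix A. For (a) we assume $z_{\rm LP}<z_{\rm IP}$ and use the standard separator recursion for cutwidth, compare [4].

A planar graph with $\nu$ nodes and treewidth at most $\tau$ has a set of at most $\min\{\tau+1,O(\sqrt\nu)\}$ nodes whose removal leaves components with at most $\nu/2$ nodes [10, 16]. In a subgraph of the grid, each of these nodes can be isolated by deleting at most four edges.

We apply this deletion to $H_i[F]$ and its successive components until all components have at most $\Delta$ cells. Let $R_i$ be the set of deleted edges. The processed components with sizes in $(2^l\Delta,2^{l+1}\Delta]$ are pairwise disjoint for each $l\ge0$. At most $2|F|/\Delta$ components are therefore processed, and (4) gives $\psi|R_i|\le8(\tau+1)$.

Continuing the recursion and ordering the components consecutively gives

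$$
\operatorname{cw}(H_i[F]-R_i)\le4\sum_{l\ge0}\min\Bigl\{\tau+1,O\bigl(\sqrt{\Delta/2^l}\bigr)\Bigr\}=O\bigl(\tau\log(2+\Delta/\tau^2)\bigr).
$$

Lemma 6 completes the proof. ∎

**Remark 2.** The instances of Theorem 1 for treewidth one have $z_{\rm IP}-z_{\rm LP}=\Omega(\alpha N)$ and $z_{\rm IP}-z_{\rm lin}=O(\alpha N)$. By Theorem 4(a), a sufficiently small constant relative gap on them requires $\Omega(N/(\tau\log N))$ subproblems of treewidth $\tau$. For $\tau=\Theta(\log N)$ and such a gap, the number of subproblems in Theorem 2 is optimal up to a factor $O(\log^2N)$.

## 6 Conclusion

Sharper coefficients for cuts with flat support cannot reduce the worst-case order of the integrality gap of (TR-IP). This remains true when they are combined with arbitrarily many subproblems of fixed treewidth, and branching on cells then needs $2^{\Omega(N)}$ nodes. Linearly many weighted subproblems of logarithmic treewidth, on the other hand, achieve any fixed relative gap.

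The constants in Theorem 1 are large, so the result is asymptotic and does not conflict with the speedups reported in [13] for $N\le96$. It does not cover cuts with unrestricted support, general disjunctions, or solver reductions that discard feasible steps. Whether the factor $\log N$ between Theorems 1 and 2 can be removed remains open.

## Appendix A: Proof of Theorem 4(b)

Complete trees are known to have cardinalities at which every subset has a boundary of logarithmic size, see [14]. We realize this effect in a spanning tree of the grid and then thicken the tree.

**The tree.** Let $T_0$ be a single cell. Suppose that $T_i$ spans a rectangle of width $a_i$ and height $b_i$ and is rooted at its lower left corner. Place two copies side by side, and add a row below them that forms a path rooted at its left end. Join each old root to the cell below it, and reflect the result in the diagonal. This defines $T_{i+1}$, with $(a_{i+1},b_{i+1})=(b_i+1,2a_i)$. By induction,

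$$
(a_{2l},b_{2l})=(2^{l+1}-1,\ 3\cdot2^l-2),\qquad(a_{2l+1},b_{2l+1})=(3\cdot2^l-1,\ 2^{l+2}-2).
$$

In particular, $|a_ib_i-6\cdot2^i|\le8\cdot2^{i/2}$ and $2a_i\le6\cdot2^{i/2}$.

Every cell other than the root has its parent to the left or below. In the complement of $T_i$, each cell thus has at most one edge in these two directions. The complement is a forest, since a cell of a cycle with maximal coordinate sum would have two such edges.

Let $h\ge2$ be even. The subtree below an edge of $T_h$ consists of at most one copy of some $T_i$ and at most $2a_i$ further cells. Its size is therefore within $14\cdot2^{h/2}$ of $0$ or of $6\cdot2^i$ for some $i\le h$. The same holds for the whole tree.

Suppose that a set $W$ of nodes of $T_h$ has $r$ boundary edges in $T_h$. Then $1_W$ is a signed sum of the indicators of at most $r+1$ such subtrees. Hence $\theta:=|W|/(6\cdot2^h)$ is within $3(r+1)2^{-h/2}$ of a sum of at most $r+1$ terms $\pm2^{i-h}$.

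Consider the function

$$
\Phi(y)=\sum_{l=0}^{h/2-1}\operatorname{dist}(2^ly,\mathbb Z).
$$

It is even and subadditive. It satisfies $\Phi(2^{i-h})\le1$, $\Phi(y)\le2^{h/2}|y|$, and $\Phi(1/3)=h/6$. It follows that

$$
h/6\le4(r+1)+2^{h/2}|\theta-1/3|. \tag{5}
$$

**The split.** Let $t=\max\{1,\lfloor\tau/7\rfloor\}$, and replace each node of $T_h$ by a $t\times t$ block. Let $H_1$ contain all edges inside blocks and all edges between blocks that are adjacent in $T_h$. Let $H_2$ contain the other grid edges.

For $t=1$, both graphs are forests. For $t\ge2$, the graph $H_2$ has maximum degree at most two and hence treewidth at most two. For $H_1$ we give each block a path of bags. Each bag contains the boundary cells of the block, the adjacent cells of its parent block, and two consecutive columns of the block. Attaching these paths along $T_h$ gives a tree decomposition of width at most $7t\le\tau$.

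**The instance.** We take $x=0$, $c\equiv-5\alpha$, and the capacity $\Delta'=2^{h+1}t^2$. Since $a_hb_h>2^{h+1}$, a constant fractional point gives $z_{\rm LP}\le-5\alpha\Delta'$.

Choose $c^1=c$ and $c^2=0$. The second subproblem has value $0$. The first is minimized by a set $S$ with $|S|=\Delta'$, because adding a cell always lowers its objective. If $S$ has $J$ boundary edges in $H_1$, then

$$
z_{\rm DD}(H_1,H_2)-z_{\rm LP}\ge\alpha J.
$$

Let $W$ be the set of blocks in which $S$ contains more than half of the cells, and define $r$ and $\theta$ as above. By Lemma 2, a block whose smaller part has $K\le t^2/2$ cells contains at least $\min\{t,2\sqrt K\}\ge2K/t$ jumps. Therefore

$$
\bigl|\Delta'-t^2|W|\bigr|\le tJ/2. \tag{6}
$$

Lemma 2 also shows that the union of two blocks joined by a boundary edge of $W$ contains at least $t$ jumps. Each edge of $H_1$ lies in at most four such unions, so $r\le4J/t$. Inserting this and (6) into (5) gives $h/6\le17J/t+4$.

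We also have $J\ge t$. This is clear if $r\ge1$. If $r=0$, the left side of (6) is at least $t^2$, which gives $J\ge2t$. Combining the two estimates yields $J\ge th/126$.

For $\Delta\ge8$, choose the largest even $h$ with $2^{h+1}t^2\le\Delta$. The assumption $\tau\le\sqrt\Delta$ ensures $h\ge2$. Moreover, $t\ge\tau/14$ and $\log_2(2+\Delta/\tau^2)\le h+4\le3h$, which proves the claim. For $\Delta<8$, the claim follows from the example in Theorem 3. ∎
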